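# Near-Minimax Learning of Score–Uncertainty Decision Boundaries When Uncertainty Acts as Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that reports an uncertainty with its score can be given a different score threshold at each uncertainty level. We determine how well such a boundary can be learned from $N$ held-out labels when the model is a black box and uncertainty is continuous. We assume that positivity increases with the score, that the score has a bounded density at each level, and that raising the uncertainty adds mean-zero, label-independent noise to the score, up to a bounded slack. The noise law is unknown, and the optimal boundary can oscillate arbitrarily often. We prove that there is nevertheless a $\delta$-optimal boundary of total variation $O(1/\delta)$. A dynamic program built on this fact has regret $O(N^{-1/3}\log N)$ at all misclassification costs simultaneously, which also gives a guarantee on recall at a precision bound. No method has worst-case regret below order $N^{-1/3}$. In contrast, on a single distribution satisfying our assumptions, fitting equal-mass uncertainty bins separately has regret $\Omega(N^{-1/4})$ for every number of bins. If the noise may depend on the label and monotonicity is dropped, the minimax regret against the best boundary is $N^{-1/4}$, up to a logarithmic factor.

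## 1 Introduction

Systems that block transactions or flag patients usually act when a model score exceeds a threshold. The threshold is tuned on a hold-out set, often to maximize recall subject to a bound on precision. Arora et al. (2023) showed that this discards useful information, because instances with equal scores and different uncertainties have different positivity rates. They split the uncertainty range into bins, fitted one threshold per bin, and obtained higher recall at high precision.

Their explanation of the gain is specific to a Beta–Bernoulli count model, and their optimality guarantee concerns the hold-out sample on a given grid. Their experiments show that few bins underfit and many bins overfit, and they leave the joint choice of bins and boundary open. Behind this lies a more basic question: *what property of an uncertainty estimate makes its decision boundary learnable at all?* Monotonicity in the score is not enough, since it says nothing about how thresholds at different levels are related.

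We study the property that the word "uncertainty" suggests: a more uncertain score is a noisier score. We ask four questions.

**RQ1:** What does this property imply about the optimal boundary?
**RQ2:** How many hold-out labels are needed to learn the boundary?
**RQ3:** Does binning attain that rate once the number of bins is tuned?
**RQ4:** How does the answer depend on the type of noise?

Intuitively, mean-zero noise can move the best threshold back and forth. But to carry positive instances across a distance, it must send some of them far in the opposite direction, where they are misclassified. Each move therefore uses up part of the attainable gain, and that gain is bounded.

**Contributions.** Items 1–3 assume monotonicity in the score (A1), approximately mean-zero label-independent noise with bounded slack (A2), and score density at most $\Lambda$ (A3).

1. For every $\delta$, some boundary is $\delta$-optimal at every uncertainty level and has total variation $O(1/\delta)$ (Theorem 3.1).
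2. The minimax regret is $(\Lambda/N)^{1/3}$ up to a factor $\log N$, for $10\le\Lambda\le N$. The same holds for the squared error of calibrated probabilities. Our algorithm also meets a precision bound with near-optimal recall (Theorems 5.1 and 5.3).
3. For fixed $\Lambda\ge10$ and slack at least $2$, fitting equal-mass bins separately has worst-case regret of exact order $N^{-1/4}$, even with the best number of bins for each distribution (Theorem 5.2).
4. Under (A3) and mean-zero noise that may depend on the label, without (A1), the minimax rate against the best boundary is $N^{-1/4}$ up to a logarithm (Theorem 5.4). Under (A1) and median-zero label-independent noise, separate bins attain $N^{-1/3}$ (Proposition 5.5).

## 2 Related Work

**Uncertainty Modeling.** Comparing signals by label-independent garbling is due to Blackwell (1953), and DeGroot and Fienberg (1983) applied it to forecasters. Mean-zero noise as a definition of greater risk comes from Rothschild and Stiglitz (1970). We impose these orders across the levels of an uncertainty estimate. Ciosek et al. (2026) study a different task, estimating the calibration error of a reported mean and variance.

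**Uncertainty-based Decision Making.** The closest work is Arora et al. (2023), from which we take the problem and the monotonicity assumption. Gu and Koenker (2023) derive selection boundaries in an estimate and its variance under a known noise family. In multiple testing, Ignatiadis et al. (2016) couple covariate bins through a total variation penalty. Such penalties are classical (Mammen and van de Geer, 1997). Our contribution is to derive the variation bound from the noise order and to show that the resulting rate is nearly optimal.

**Model Score Recalibration.** Isotonic calibration (Zadrozny and Elkan, 2002) uses the score alone. Existing rates for two-dimensional problems assume a smooth boundary (Mammen and Tsybakov, 1999) or monotonicity in both coordinates (Chatterjee et al., 2018). Neither holds in our class. Cube-root rates also arise in learning under drift (Barve and Long, 1997; Besbes et al., 2015), but those results need a bound on how much the risk function changes. Our class has no such bound, as Section 4 explains.

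## 3 Relationship between Optimal Thresholds and Uncertainty

**Notation.** An instance has score $S\in[0,1]$, uncertainty $U$ and label $Y\in\{0,1\}$. Only the order of $U$ matters, so after breaking ties at random we take $U$ uniform on $[0,1]$. Let $P_u$ be the law of $(S,Y)$ given $U=u$, and let $\eta(s,u)=\mathbb E[Y\mid S=s,U=u]$ be the positivity. For a cost $t\in[0,1]$, define

$$M_u(b)=\mathbb E[(Y-t)\mathbf 1\{S>b\}\mid U=u],\qquad V(u)=\max_b M_u(b),\qquad r_u(b)=V(u)-M_u(b).$$

A *boundary* is a function $b(u)$ that flags instances with $S>b(U)$. Its total variation is $\mathrm{TV}(b)$. Total variation distance between laws is $d_{\rm TV}$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

### 3.1 Background: Uncertainty as Noise

**(A1)** For each $u$, $\eta(s,u)$ is nondecreasing in $s$.

**(A2)** There is a nondecreasing $A:[0,1]\to[0,D]$ with the following property. For all $u<u'$, some Markov kernel that does not see $Y$ turns $S$ into $S'\in[0,1]$ so that, when $(S,Y)\sim P_u$,

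$$\big|\mathbb E[S'\mid S=s]-s\big|\le A(u')-A(u)\ \text{ for all }s,\qquad d_{\rm TV}\big(\mathrm{Law}(S',Y),P_{u'}\big)\le A(u')-A(u).$$

**(A3)** Given $U=u$, the score has density at most $\Lambda$.

With $D=0$, (A2) says exactly that extra uncertainty is mean-zero, label-independent noise. The slack $D$ allows for shrinkage and for changing base rates. Write $T=1+2D$. We give two examples.

*Noise on the logit.* Suppose the logit receives independent mean-zero increments as $u$ grows, with total variance $v$. The second derivative of the logistic function is at most $1/10$ in absolute value, so (A2) holds with $D=v/20$.

*The count model of Arora et al.* A region has positivity $\theta$ and independent evidence $n\le n_{\max}$. With negatives undersampled by a factor $\tau$, its positive count is $k\sim\mathrm{Bin}(n,q)$, where $q=\tau\theta/(1+(\tau-1)\theta)$. Order the levels by decreasing $n$, and take $S=(k+\xi)/(n+1)$ with $\xi$ uniform on $[0,1]$. At each level this ranks regions as their model score does, with ties broken at random.

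The binomial likelihood ratio gives (A1), and (A3) holds if $q$ has density at most $\Lambda$. To pass from evidence $n+1$ to $n$, redraw $S$ uniformly in the cell $[\frac{j}{n+1},\frac{j+1}{n+1})$ containing it. This lowers $k$ by one with probability $k/(n+1)$, exactly as deleting a random training label does. It shifts the conditional mean by at most $1/(2n+2)$. Hence (A2) holds with $D\le(1+\log n_{\max})/2$, and the prior need not be a Beta distribution.

### 3.2 Analysis of Threshold Movement

**Theorem 3.1.** *Assume (A1) and (A2), and that the score has no atoms given $U$. For every $t\in[0,1]$ and $\delta\in(0,1]$, there is a boundary $b$ with*

$$r_u(b(u))\le\delta\ \text{ for every }u,\qquad \mathrm{TV}(b)\le T/\delta .$$

The proof is in Appendix A.

**Interpretation.** The theorem resembles Doob's upcrossing inequality. It does not bound the variation of the exactly optimal boundary, and it allows many small moves. In the construction of Appendix B with $\Lambda=10$, every $\delta$-optimal boundary makes order $\delta^{-2}$ moves of size order $\delta$. So the dependence on $\delta$ is sharp.

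## 4 2-D Decision Boundary Learning Problem

Let $h(s,u)\in[0,1]$ be a possibly randomized classifier. Its gain and regret at cost $t$ are

$$G_t(h)=\mathbb E[(Y-t)h(S,U)],\qquad \mathrm{Reg}_t(h)=\mathbb E(\eta-t)_+-G_t(h).$$

The regret is the excess cost over the best use of $(S,U)$, when a false positive costs $t$ and a false negative costs $1-t$. Under (A1), a boundary has regret $\mathbb E\,r_U(b(U))$. The mass of true positives is $G_0(h)$, and precision is at least $\sigma$ exactly when $G_\sigma(h)\ge0$.

**Learning problem.** Given $N$ independent hold-out triples $(S_i,U_i,Y_i)$, find classifiers with small regret at every cost. We write $\widehat G_t$ for the empirical gain.

**Connection to Learning under Drift.** One may view $u$ as time and $M_u$ as a drifting objective. Drift bounds depend on the budget $\sum_k\sup_b|M_{u_{k+1}}(b)-M_{u_k}(b)|$. In Appendix B this budget is of order $1/\varepsilon$ for arbitrarily small $\varepsilon$, although $D=0$ and $\Lambda=10$. Theorem 3.1 instead limits the distance that a good threshold must travel.

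## 5 2-D Decision Boundary Algorithms

### 5.1 Hardness Results

**Theorem 5.1.** *Let $10\le\Lambda\le N$. For every learner, there is a distribution satisfying (A1)–(A3) with $D=0$ on which $\mathbb E\,\mathrm{Reg}_{1/2}\ge c(\Lambda/N)^{1/3}$. The same bound holds for the squared error $\mathbb E(\hat q-\eta)^2$ of any probability estimate $\hat q$.*

Taking $\Lambda=N$ shows that (A1) and (A2) alone allow no uniform rate.

Call a method *bin-wise* if it splits $U$ into $K$ intervals of probability $1/K$ and treats each one separately. That is, it applies one common, possibly randomized, map to the score–label pairs in a bin, and obtains a function of the score to use on that bin. Isotonic regression in each bin followed by a cut at $1/2$ is an example. This is the MIST algorithm of Arora et al. at that operating point, with population quantiles in place of empirical ones.

**Theorem 5.2.** *For each $N\ge256$, there is one distribution satisfying (A1)–(A3) with $\Lambda=10$ and $D=2$ on which every bin-wise method, for every $K$, has $\mathbb E\,\mathrm{Reg}_{1/2}\ge cN^{-1/4}$.*

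*Conversely, assume (A1)–(A3) and $T\Lambda\le N$. Maximizing the empirical gain in each of $K=\lceil\sqrt{T\Lambda N}\rceil$ bins gives expected regret at most $C(T\Lambda/N)^{1/4}$.*

Both theorems are proved in Appendix B.

### 5.2 Fused Thresholds

Our algorithm uses a very fine grid and charges for the distance between neighbouring thresholds. The constants $C_1$ and $C_2$ are fixed in Appendix C.

> **Algorithm 1: Fused Multi-Thresholds (FMT)**
>
> **Input:** hold-out sample, $\Lambda$, $T$, precision bound $\sigma$.
>
> 1. Set $\delta=(T\Lambda/N)^{1/3}\log N$, $K=\lceil T\Lambda/\delta^2\rceil$, $H=\lceil1/\delta\rceil$ and $\lambda=2C_1\delta^2/T$. Let $L$ be the least power of two with $L\ge\Lambda/\delta$.
> 2. Split the uncertainty range into $K$ intervals with equal sample counts, up to one. A *grid boundary* is constant on each interval, with values in $\{0,1/L,\dots,1\}$.
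> 3. Set $\hat b_0\equiv0$ and $\hat b_1\equiv1$. For $t=1/H,\dots,(H-1)/H$, let $\hat b_t$ maximize $\widehat G_t(b)-\lambda\,\mathrm{TV}(b)$ over grid boundaries.
> 4. Set $\hat q(s,u)=\frac1H\sum_{i=1}^H\mathbf 1\{s>\hat b_{i/H}(u)\}$.
> 5. Among mixtures of the $\hat b_t$, let $\hat h$ maximize $\widehat G_0$ subject to $\widehat G_\sigma\ge C_2\delta$. If none is feasible, flag nothing.
>
> **Output:** the boundaries $\hat b_t$, the probabilities $\hat q$, and the classifier $\hat h$.

**Dynamic Programming.** Let $w_k(j)$ be the contribution of interval $k$ to $\widehat G_t$ at threshold $j/L$. Step 3 is the recursion

$$F_k(j)=w_k(j)+\max_{j'}\big[F_{k-1}(j')-\lambda|j-j'|/L\big],\qquad F_0\equiv0.$$

Two sweeps compute the inner maximum for all $j$ (Felzenszwalb and Huttenlocher, 2012). After the grid counts are formed, each cost takes time $O(KL)=O(\Lambda N/\log^3N)$. Step 5 is a linear program with an optimum that mixes at most two boundaries.

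**Theorem 5.3.** *Assume (A1)–(A3), $N\ge3$ and $\delta\le1$. With probability at least $1-1/N$, the following all hold.*

*(a) $\mathrm{Reg}_t(\hat b_{t'})\le C\delta$ for every $t\in[0,1]$, where $t'$ is a nearest multiple of $1/H$.*

*(b) $\mathbb E(\hat q-\eta)^2\le C\delta$, where the expectation is over a new instance.*

*(c) Suppose $\gamma=\mathbb E(\eta-\sigma)_+>0$. Then $\hat h$ has precision at least $\sigma$, or flags nothing. Its recall is at least $1-C\delta/\gamma$ times the largest recall of any classifier based on $(S,U)$ with precision at least $\sigma$.*

The proof is in Appendix C.

### 5.3 Other Noise Models

Noise may also depend on the label. The corresponding condition is the following.

**(A2′)** For each $y$ and each continuous convex $\psi$, $\mathbb E[\psi(S)\mathbf 1\{Y=y\}\mid U=u]$ is nondecreasing in $u$.

By Jensen's inequality, (A2′) holds when the score averages $n$ signals that are exchangeable given $Y$, with $n$ independent of the instance and levels ordered by decreasing $n$.

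**Theorem 5.4.** *Assume (A2′), (A3) and $N\ge3$, but not (A1). There is an algorithm such that, with probability at least $1-1/N$, for all $t$,*

$$\sup_bG_t(b)-G_t(\hat b_t)\le C(\Lambda^2\log N/N)^{1/4},$$

*where the supremum is over all boundaries. For $\Lambda=2$ and $t=1/2$, every learner that outputs a boundary has expected shortfall at least $cN^{-1/4}$ on some such distribution.*

**Proposition 5.5.** *Assume (A1) and that the score has no atoms given $U$. Suppose that for $u<u'$, a label-independent kernel maps $P_u$ exactly to $P_{u'}$, and that $s$ is a median of $S'$ given $S=s$. Then maximizing the empirical gain in each of $\lceil N^{1/3}\rceil$ equal-mass bins gives expected regret at most $CN^{-1/3}$.*

Both results are proved in Appendix D.

## 6 Results and Discussion

Our results are theoretical, and we report no experiments. In RQ1–RQ3 we assume (A1)–(A3) with fixed $\Lambda$ and $D$.

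**RQ1: Shape of the Boundary.** The noise order limits how far a near-optimal threshold travels. This requires no smoothness in $u$ and no knowledge of a prior or sampling rate.

**RQ2: Number of Labels.** Up to logarithms, $\epsilon^{-3}$ labels are necessary and sufficient for regret $\epsilon$, however many uncertainty levels there are. The same labels give calibrated probabilities with squared error of order $\epsilon$.

**RQ3: Choice of Bins.** In the worst case, bin-wise methods need $\epsilon^{-4}$ labels. Sharp, rapidly moving thresholds call for narrow bins, while weak signals call for wide ones, and one distribution can contain both. FMT handles both because its penalty makes short moves cheap and long moves expensive.

**RQ4: Type of Noise.** Bins suffice for the rate $N^{-1/3}$ when the noise has median zero, as with Gaussian noise on the logit and monotone positivity. The gap in Theorem 5.2 can therefore not arise in that case.

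**Limitations.** Our upper and lower bounds differ by logarithmic factors. The lower bounds concern regret and squared error, and we do not prove that the recall guarantee is optimal. FMT takes $\Lambda$ and $D$ as inputs. Special models inside our class may allow faster rates.

## 7 Conclusion

When uncertainty acts as noise in the sense of (A1)–(A3), a black-box decision boundary can be learned at the minimax rate $N^{-1/3}$, up to a logarithm. Fitting equal-mass bins separately cannot attain this rate, and coupling their thresholds does. Open directions include (a) removing the logarithmic gap, (b) finding the rate for label-dependent noise when positivity is monotone, and (c) treating several classes or several uncertainty measures.

## Appendix A: Threshold Movement: Proof of Theorem 3.1

Define the signed measure $\mu_u(E)=\mathbb E[(Y-t)\mathbf 1\{S\in E\}\mid U=u]$. By (A1), there is a point $b_u$ such that $\mu_u$ is nonpositive to its left and nonnegative to its right. Then $r_u(b)$ is the $|\mu_u|$-mass between $b$ and $b_u$. Since there are no atoms, $I_u=\{b:r_u(b)\le\delta\}$ is a closed interval $[\alpha_u,\beta_u]$ containing $b_u$.

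Fix $u<u'$. Put $a=A(u')-A(u)$, $b'=b_{u'}$ and $\varphi(s)=\Pr(S'>b'\mid S=s)$. The function $(y-t)\mathbf 1\{s>b'\}$ has oscillation at most one, and the kernel does not see $Y$. So (A2) gives $V(u')\le\int\varphi\,d\mu_u+a$, and therefore

$$V(u)-V(u')+a\ \ge\ \int_{s>b_u}(1-\varphi)\,d|\mu_u|+\int_{s\le b_u}\varphi\,d|\mu_u|\ \ge\ 0.\tag{1}$$

Suppose $b'>\beta_u$. By continuity, $|\mu_u|((b_u,\beta_u])=\delta$. For $s\le\beta_u$, Markov's inequality gives $\varphi(s)\le(\beta_u+a)/b'$. Since $b'\le1$ and $\varphi\le1$, it follows that $1-\varphi(s)\ge b'-\beta_u-a$. The first integral in (1) is thus at least $\delta(b'-\beta_u-a)$.

If $b'<\alpha_u$, the same argument applied to $1-S'$ shows that the second integral is at least $\delta(\alpha_u-b'-a)$. In every case, including $b'\in I_u$,

$$\operatorname{dist}(b_{u'},I_u)\le W(u')-W(u),\qquad W(u):=\frac{(1+\delta)A(u)-V(u)}{\delta}.$$

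So $W$ is nondecreasing, and its range has length at most $T/\delta$. Since $b_{u'}\in I_{u'}$, we also have $\operatorname{dist}(I_u,I_v)\le|W(u)-W(v)|$ for all $u,v$.

Following McShane's (1934) extension formula, set

$$b(u)=\sup_v\big[\alpha_v-|W(u)-W(v)|\big].$$

Taking $v=u$ gives $b(u)\ge\alpha_u$. The inequality $\alpha_v-\beta_u\le|W(u)-W(v)|$ gives $b(u)\le\beta_u$. Finally, $|b(u)-b(u')|\le|W(u)-W(u')|$, so $\mathrm{TV}(b)\le T/\delta$. ∎

## Appendix B: Proofs of the Hardness Results

Throughout this appendix, lower bounds use $t=1/2$.

**Lemma B.1.** *Let $\Lambda\ge10$, $0<m\le1/10$, $\varepsilon=m/\Lambda$ and $B=\lfloor1/(400\varepsilon m)\rfloor$. There are laws $Q_0,\dots,Q_{2B-1}$ of $(S,Y)$ with the following properties.*

1. *Each has nondecreasing positivity and score density at most $\Lambda$.*
2. *$Q_{k+1}$ arises from $Q_k$ by mean-zero, label-independent noise, and $d_{\rm TV}(Q_k,Q_{k+1})\le3m$.*
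3. *The regrets of any classifier on $Q_{2k}$ and $Q_{2k+1}$ sum to at least $m/4$. The squared errors of any probability estimate sum to at least $m/8$.*

*Proof.* We use seven cells:

- two *sinks*, $[0,0.1]$ and $[0.9,1]$;
- two *stores*, $[0.2,0.3]$ and $[0.7,0.8]$;
- three central cells $E_{-1},E_0,E_1$ of width $\varepsilon$, where $E_i$ has centre $1/2+i\varepsilon$.

Every $Q_k$ will have constant density and constant positivity on each cell.

In $Q_0$, each sink has mass $1/4$, with positivity $0$ on the left and $1$ on the right. Each store has mass $1/4-m$, with positivity $1/4$ on the left and $3/4$ on the right.

In every $Q_k$, one *low* central cell has mass $m$ and positivity $1/4$, and one *high* central cell has mass $m$ and positivity $3/4$. The third central cell is empty. The low and high cells are $(E_{-1},E_0)$ for even $k$, and $(E_0,E_1)$ for odd $k$.

Suppose a cell lies between the centres $x_-<x_+$ of two target cells. To *split* it, send a score $s$ to a uniform point of the right target with probability $(s-x_-)/(x_+-x_-)$, and otherwise to a uniform point of the left target. This is mean-zero and label-independent. Both targets receive uniformly spread mass with the positivity of the source. We may also split only a fixed fraction of a cell.

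To pass from even $k$ to $k+1$, simultaneously split each occupied central cell between its right neighbour and the left sink. For odd $k$, use its left neighbour and the right sink. Each cell loses a fraction at most $\varepsilon/0.45\le3\varepsilon$ to the sink.

Next restore both central masses to $m$. To do so, split part of the left store between the left sink and the low cell, and part of the right store between the high cell and the right sink. A fraction at least $0.2/0.45$ of the split mass reaches the central cell. So each store gives up at most $8\varepsilon m$, and each sink receives at most $14\varepsilon m$ during the whole step.

There are fewer than $1/(200\varepsilon m)$ steps. Each store loses at most $0.04$, so it is never exhausted. Each sink gains at most $0.07<1/12$, so the left sink keeps positivity at most $1/4$ and the right sink at least $3/4$. The density is $\Lambda$ on occupied central cells and at most $3.2$ elsewhere. This proves property 1.

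One step moves mass at most $2m+16\varepsilon m\le3m$, which proves property 2. Finally, $E_0$ has mass $m$ under both $Q_{2k}$ and $Q_{2k+1}$, with positivity $3/4$ under the first and $1/4$ under the second. This proves property 3. ∎

The next lemma is a form of Assouad's argument (Tsybakov, 2009, Chapter 2).

**Lemma B.2.** *Suppose $B$ pairs of laws $(Q_{2k},Q_{2k+1})$, $0\le k<B$, each have distance at most $\rho$. Suppose also that the nonnegative losses of any decision on the two laws of a pair sum to at least $\Delta$. For $\omega\in\{0,1\}^B$, divide the range of $U$ into $B$ equal blocks and use $Q_{2k+\omega_k}$ on block $k$. If $N\rho/B\le1/2$, every learner has expected loss at least $\Delta/4$ for some $\omega$.*

*Proof.* Flipping $\omega_k$ changes the law of the sample by at most $N\rho/B\le1/2$ in total variation. At any $u$ in block $k$, the two expected losses therefore sum to at least $\Delta/2$. Average over $u$ and $\omega$. ∎

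**Proof of Theorem 5.1.** Apply Lemma B.1 with $m=(\Lambda/(4800N))^{1/3}\le1/10$. Compositions of mean-zero kernels are mean-zero, so each distribution in Lemma B.2 satisfies (A1)–(A3) with $D=0$. Moreover,

$$B\ge\frac{\Lambda}{800m^2}=6Nm.$$

Lemma B.2 with $\rho=3m$ gives regret at least $m/16$ and squared error at least $m/32$. ∎

**Proof of Theorem 5.2.** Apply Lemma B.1 with $\Lambda=10$ and $m=N^{-1/4}/20$, so that $B\ge9\sqrt N$. Place $Q_0,\dots,Q_{2B-1}$ in order on equal blocks of $u\in[0,1/2]$.

For $u>1/2$, let $S$ be uniform. Let $\eta=1/2+h$ for $u\in(1/2,3/4]$ and $\eta=1/2-h$ for $u\in(3/4,1]$, where $h=N^{-1/4}/5$. Assumption (A2) holds if $A$ jumps by one at $1/2$ and again at $3/4$.

*Case $K\le\sqrt N$.* Bin endpoints cut at most $B/9$ of the $B$ block pairs. On an uncut pair the method uses a single function of the score, so the pair contributes regret at least $\frac1{4B}\cdot\frac m4$. The total is at least $m/18$.

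*Case $K>\sqrt N$.* Since $K>16$, each of the last two quarters contains at least $K/8$ whole bins. Compare the samples in two such bins, one from each quarter. Their Kullback–Leibler divergence is

$$\frac NK\cdot2h\log\frac{1+2h}{1-2h}\le9\sqrt N h^2=\frac9{25}.$$

By Pinsker's inequality, their laws are at distance at most $1/2$. The regrets of any fixed classifier at positivities $1/2+h$ and $1/2-h$ sum to $h$. The method applies the same map in both bins, so its two expected conditional regrets sum to at least $h/2$. The total is at least $h/16$.

*Upper bound.* Take the boundary of Theorem 3.1 with $\delta=\sqrt{T\Lambda/K}\le1$, and replace it on each bin by one of its values there. By (A3), $r_u$ is $\Lambda$-Lipschitz. The new boundary therefore has regret at most $\delta+\Lambda T/(\delta K)=2\delta$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality within each bin and class. It shows that the expected uniform error of a bin's contribution to $\widehat G_t$ is at most $C/\sqrt{KN}$. The expected regret is thus at most $2\sqrt{T\Lambda/K}+C\sqrt{K/N}$, which gives the claim. ∎

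## Appendix C: Analysis of FMT: Proof of Theorem 5.3

**A concentration event.** Let $P$ and $P_N$ be the true and empirical laws, and put $\kappa=\log N/N$. We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\Pi$, each of

$$\sup_R\frac{P(R)-P_N(R)}{\sqrt{P(R)}}\qquad\text{and}\qquad\sup_R\frac{P_N(R)-P(R)}{\sqrt{P_N(R)}}$$

is at most $2\sqrt{(\log\Pi(2N)+\log(4/p))/N}$ with probability at least $1-p$.

Apply this to axis-parallel rectangles in $(S,U)$ intersected with $\{Y=y\}$, for which $\Pi(2N)\le2(2N+1)^4$. With probability at least $1-1/N$, every rectangle $R$ and every $t\in[0,1]$ satisfy

$$\big|(P_N-P)[(Y-t)\mathbf 1_R]\big|+\big|(P_N-P)(R)\big|\le C\big(\sqrt{P(R)\kappa}+\kappa\big).\tag{2}$$

We work on this event. It implies $P(R)\le2P_N(R)+C\kappa$. Since $K\kappa\le C$, each uncertainty interval of the algorithm has probability at most $C/K$.

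**Lemma C.1.** *On this event, every grid boundary $b$ and every $t$ satisfy*

$$|\widehat G_t(b)-G_t(b)|\le C_1\big(\delta+\delta^2\,\mathrm{TV}(b)/T\big).$$

*Proof.* Write $L=2^J$, $\varepsilon_j=2^{-j}$ and $v=\mathrm{TV}(b)$. Since $\delta\le1$, we have $L\le2N$, so $J+1\le C\log N$.

For $j<J$, define a lazy rounding $b^{(j)}$. On the first interval, round $b$ to a nearest multiple of $\varepsilon_j$. Keep this value until $b$ differs from it by more than $\varepsilon_j$, then round again, and continue in this way. Put $b^{(J)}=b$.

We have $|b^{(j)}-b|\le\varepsilon_j$, and $b^{(0)}$ is constant. Between successive roundings, $b$ moves by more than $\varepsilon_j/2$. Hence $b^{(j)}$ has at most $2v/\varepsilon_j$ jumps. This also holds for $j=J$.

The difference between the classifiers of $b^{(j)}$ and $b^{(j-1)}$ is therefore a signed sum of at most $1+3v/\varepsilon_j$ rectangle indicators. The rectangles lie over disjoint uncertainty intervals and have height at most $3\varepsilon_j$. By (A3), their total probability is at most $3\Lambda\varepsilon_j$.

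Apply (2) to each rectangle, use Cauchy–Schwarz within each scale, and sum over scales. This gives

$$|\widehat G_t(b)-G_t(b)|\le C\Big[(J+1)\sqrt{\Lambda\kappa(1+v)}+(J+1)\kappa+L\kappa v\Big].$$

By the choice of $\delta$, we have $(J+1)^2\Lambda\kappa\le C\delta^3/T$, $(J+1)\kappa\le C\delta$ and $L\kappa\le C\delta^2/T$. The lemma follows from $\sqrt{\delta^3(1+v)/T}\le\delta+\delta^2(1+v)/T$. ∎

**Part (a).** Fix a grid cost $t\in(0,1)$ and take $b$ from Theorem 3.1. On each uncertainty interval, choose one value of $b$ and round it to the score grid. The resulting grid boundary $b^\circ$ satisfies

$$\mathrm{TV}(b^\circ)\le\frac T\delta+\frac KL\le\frac{3T}\delta,\qquad \mathrm{Reg}_t(b^\circ)\le\delta+\frac\Lambda L+\frac{C\Lambda}K\cdot\frac T\delta\le C\delta.$$

Lemma C.1 bounds the deviation of any grid boundary by $C_1\delta+\frac\lambda2\mathrm{TV}(b)$. Comparing the penalized gains of $\hat b_t$ and $b^\circ$ gives

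$$\mathrm{Reg}_t(\hat b_t)+\tfrac\lambda2\mathrm{TV}(\hat b_t)\le\mathrm{Reg}_t(b^\circ)+\tfrac{3\lambda}2\mathrm{TV}(b^\circ)+2C_1\delta\le C\delta.\tag{3}$$

For $t\in\{0,1\}$, the left side is zero. Changing the cost from $t'$ to $t$ changes a regret by at most $|t-t'|$. So $\mathrm{Reg}_t(\hat b_{t'})\le C_3\delta$ whenever $|t-t'|\le1/H$, which proves (a).

Inequality (3) and Lemma C.1 also give a constant $C_2$ such that

$$|\widehat G_{t}(\hat b_{t'})-G_{t}(\hat b_{t'})|\le C_2\delta\quad\text{for all }t\text{ and all grid costs }t'.\tag{4}$$

**Part (b).** Fix $(s,u)$. Let $E$ be the union of the intervals $(\frac{i-1}H,\frac iH]$ for which $s>\hat b_{i/H}(u)$. Its length is $\hat q$. Among sets of that length, $[0,\hat q]$ maximizes the integral of $\eta-t$. Hence

$$\int_0^1\big[(\eta-t)_+-(\eta-t)\mathbf 1_E(t)\big]\,dt\ \ge\ \frac{\eta^2}2-\eta\hat q+\frac{\hat q^2}2=\frac{(\eta-\hat q)^2}2 .$$

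The expectation of the left side is an average of regrets, each at most $C_3\delta$.

**Part (c).** By (4), every feasible mixture has $G_\sigma\ge0$. This gives the precision bound.

Let $h^*$ maximize $G_0$ subject to $G_\sigma\ge0$. The classifier $h_\sigma=\mathbf 1\{\eta>\sigma\}$ has $G_\sigma(h_\sigma)=\gamma$, so $G_0(h^*)\ge\gamma$. Put $\alpha=(C_3+2C_2)\delta/\gamma$. If $\alpha>1$, the recall claim is trivial. Otherwise set $h=(1-\alpha)h^*+\alpha h_\sigma$, so that

$$G_\sigma(h)\ge\alpha\gamma,\qquad G_0(h)\ge(1-\alpha)G_0(h^*).$$

The boundary $\hat b_0$ flags everything and $\hat b_1$ flags nothing. So some mixture $h'$ of two consecutive boundaries flags the same mass as $h$. At the cost of either boundary, $h'$ has regret at most $C_3\delta$. Because the flagged masses agree, $G_t(h')-G_t(h)$ does not depend on $t$, and it is therefore at least $-C_3\delta$ for every $t$.

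Thus $G_\sigma(h')\ge2C_2\delta$, and $h'$ is feasible by (4). Using (4) twice more,

$$G_0(\hat h)\ge(1-\alpha)G_0(h^*)-(C_3+2C_2)\delta\ge(1-2\alpha)G_0(h^*).\qquad∎$$

## Appendix D: Proofs for Other Noise Models

**Proof of Theorem 5.4, upper bound.** Put $\delta=(\Lambda^2\kappa)^{1/4}$. We may assume that $\delta\le1$ and that $N$ exceeds an absolute constant. Let $\varepsilon_j=2^{-j}$, and choose $J$ with $\delta/2<\Lambda\varepsilon_J\le\delta$.

Let $\Theta$ be the distribution function of the triangular density on $[-1,1]$, so that $|\Theta''|\le1$. Define

$$\psi_{0,b}(s)=\Theta(s-b),\qquad \psi_{j,b}(s)=\Theta\Big(\frac{s-b}{\varepsilon_j}\Big)-\Theta\Big(\frac{s-b}{\varepsilon_{j-1}}\Big)\quad(1\le j\le J),$$

and let $m_j(u,b)=\mathbb E[(Y-t)\psi_{j,b}(S)\mid U=u]$. By (A3), $|\sum_jm_j(u,b)-M_u(b)|\le2\delta$.

At scale $j$, use $K_j=\lceil(\Lambda\kappa\varepsilon_j^5)^{-1/3}\rceil$ uncertainty intervals with equal sample counts. Let $\hat m_j(u,b)$ be the sample mean of $(Y-t)\psi_{j,b}(S)$ over the interval containing $u$. The algorithm takes $\hat b_t(u)$ to maximize $\sum_j\hat m_j(u,b)$ over $b$.

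We have $K_j\kappa\le C\delta$. So on the event (2), each interval $I$ at scale $j$ satisfies $P(I)\le CP_N(I)\le C/K_j$.

*Bias.* The functions $s^2/\varepsilon_j^2\pm\psi_{j,b}(s)$ are convex. Put $v(u)=\mathbb E[S^2\mid U=u]\in[0,1]$. By (A2′), $v$ is nondecreasing and

$$|m_j(u,b)-m_j(u',b)|\le|v(u)-v(u')|/\varepsilon_j^2.$$

Let $\bar m_j$ be the average of $m_j$ over the interval containing $u$. Then $\mathbb E\sup_b|\bar m_j-m_j|\le C/(K_j\varepsilon_j^2)$, where the expectation is over $U$.

*Noise.* On $[0,1]$, $\psi_{j,b}$ is a signed mixture, of total weight at most $2$, of indicators of intervals of length at most $4\varepsilon_j$. Also $|\bar m_j|\le\min(1,4\Lambda\varepsilon_j)\le2\sqrt{\Lambda\varepsilon_j}$. On an interval $I$,

$$P_N(I)(\hat m_j-\bar m_j)=(P_N-P)[(Y-t)\psi_{j,b}\mathbf 1_I]-\bar m_j\,(P_N-P)(I).$$

By (2), this is at most $C(\sqrt{\Lambda\varepsilon_jP(I)\kappa}+\kappa)$ in absolute value. Summing over intervals gives

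$$\mathbb E\sup_b|\hat m_j-\bar m_j|\le C\big(\sqrt{\Lambda\varepsilon_jK_j\kappa}+K_j\kappa\big).$$

The total error at scale $j$ is at most $C[(\Lambda\kappa/\varepsilon_j)^{1/3}+K_j\kappa]$. Both terms grow geometrically in $j$, and both are at most $C\delta$ at $j=J$. Hence $\mathbb E\sup_b|\sum_j\hat m_j(U,b)-M_U(b)|\le C\delta$. The shortfall of the maximizer is at most twice this. ∎

**Proof of Theorem 5.4, lower bound.** Let $n=\lceil N^{1/4}\rceil$, $\varepsilon=1/(4n)$ and $a=1/100$. Let $\beta(x)=\sin^2(\pi x)$ on $[0,1]$, and zero elsewhere, so that $|\beta''|\le20$. For $0\le i<2n$, define

$$g_i(s)=a\varepsilon^2\beta\big((s-1/4)/\varepsilon-i\big).$$

These bumps have disjoint supports inside $[1/4,3/4]$, and $\sum_ig_i\le2a\varepsilon^2\beta$.

For $0\le k<n^2$, put

$$\Phi^0_{k,i}=4a\varepsilon^2k\beta+2\sum_{l<i}g_l,\qquad \Phi^1_{k,i}=\Phi^0_{k,i}+2g_i.$$

In state $(k,i)$, let $(S,Y=y)$ have density $\frac12\big(1+(\Phi^y_{k,i})''\big)$. Each $\Phi$ vanishes with its derivative at $0$ and $1$, and $|\Phi''|\le45a$. So these are valid laws, with score density at most $2$.

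Both $\Phi^0$ and $\Phi^1$ are pointwise nondecreasing in the lexicographic order of $(k,i)$. For smooth convex $\psi$, we have $\int\psi\Phi''=\int\psi''\Phi$. Hence every increasing sequence of states satisfies (A2′).

At $t=1/2$, the gain in state $(k,i)$ is $M(b)=-g_i'(b)/2$. Its maximum is $\pi a\varepsilon/2$, and it vanishes outside the support of $g_i$. So the shortfalls of any threshold in states $(k,2l)$ and $(k,2l+1)$ sum to at least $\pi a\varepsilon/2$. These two states have distance at most $20a\varepsilon\le\varepsilon$.

There are $n^3$ such pairs, and $N\varepsilon/n^3\le1/4$. Lemma B.2 gives expected shortfall at least $\pi a\varepsilon/8\ge cN^{-1/4}$. ∎

**Proof of Proposition 5.5.** Inequality (1) holds with $a=0$. The median condition gives $1-\varphi(s)\ge1/2$ for $s\le b_{u'}$, and $\varphi(s)\ge1/2$ for $s>b_{u'}$. As in the usual comparison of a randomized classifier with its majority vote,

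$$r_u(b_{u'})\le2\big(V(u)-V(u')\big).$$

On each of the $K$ bins, use the optimal threshold at its right endpoint. The resulting boundary has regret at most $2/K$. Estimation adds $C\sqrt{K/N}$, as in Theorem 5.2, and $K=\lceil N^{1/3}\rceil$ gives the claim. ∎
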